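# Sharp Convergence Bounds for the Natural Power Method with Time-Varying General Square Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsuzuki and Ohki showed that the natural power method approaches the dominant invariant subspace of a constant real matrix with a spectral gap. This paper extends their theorem to time-varying $n\times n$ matrices, which may be non-normal, defective or singular. For relative gap $\gamma$ and variation $\delta$ per step, the asymptotic tracking error is $O(\delta\gamma^{-n})$, provided that $\delta\le c\gamma^{n}$ and the characteristic polynomial moves by at most $c\gamma^{n+1}$ per step. The exponent $n$ is optimal in every dimension. The exponent $n+1$ is optimal for all $n\ge5$: at that speed the worst-case error jumps from order $\gamma$ to order one.

## 1. Introduction

Subspace tracking algorithms are intended for matrices that change while the algorithm runs. A standard example is the *natural power method (NPM)* of Hua et al. (1999),
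$$
U[k+1]=A[k]U[k]\bigl(U[k]^\top A[k]^\top A[k]U[k]\bigr)^{-1/2},\qquad U[0]\in \mathrm{St}(r,n). \tag{1}
$$
Tsuzuki and Ohki (2025) proved its convergence for a constant, general square matrix. They also used it in a controller for a linear time-varying (LTV) system, observed poor performance when the spectral gap was small, and left the tracking analysis open.

This paper supplies that analysis. Let $\gamma$ be the relative gap between the moduli of the $m$-th and $(m+1)$-th eigenvalues, where $m\ge r$. Two speeds matter: the speed $\delta$ of the matrix and the speed $\delta_\chi=O(\delta)$ of its characteristic polynomial. We prove that, from almost every initial value,
$$
\delta\le c\gamma^{n}\ \text{ and }\ \delta_\chi\le c\gamma^{n+1}
\quad\Longrightarrow\quad
\text{asymptotic tracking error}\le C\delta\gamma^{-n}.
$$
The constants do not involve eigenvector condition numbers, and no fixed circle needs to separate the dominant eigenvalues from the others. The case $\delta=0$ contains the theorem of Tsuzuki and Ohki. We also prove matching lower bounds, except that the optimality of the exponent $n+1$ remains open for five pairs $(n,m)$ with $n\le4$.

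Section 2 reviews earlier results. Section 3 proves the convergence theorem and the lower bounds. Section 4 applies the theorem to LTV systems, and Section 5 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, the induced matrix norm, and the sum of the absolute values of the coefficients of a polynomial. Eigenvalues are ordered by $|\lambda_1[A]|\ge\dots\ge|\lambda_n[A]|$. The set of real $n\times r$ matrices with orthonormal columns is $\mathrm{St}(r,n)$. The unit vectors are $\mathbf e_j$, and $J_d$ is the $d\times d$ matrix with ones on the superdiagonal and zeros elsewhere.

With $P_{\mathcal S}$ the orthogonal projector onto $\mathcal S$, we put $\operatorname{dist}(\mathcal S,\mathcal S'):=\|(I-P_{\mathcal S'})P_{\mathcal S}\|$, which satisfies the triangle inequality. The transition matrix is $\Phi(k,j):=A[k-1]\cdots A[j]$, with $\Phi(j,j)=I$. Positive constants $c,C$ may change from line to line. They depend only on $n$ and on the norm bound $\kappa$ in (2) below.

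## 2. Previous Work

In coordinate-free form, the result to be improved is the following.

**Proposition 1** (Tsuzuki and Ohki, 2025, Theorem 3). *Let $A[k]\equiv A$ and $|\lambda_m[A]|>|\lambda_{m+1}[A]|$ with $r\le m<n$. Let $\mathcal D$ and $\mathcal F$ be the invariant subspaces of the first $m$ and the last $n-m$ eigenvalues. If $\operatorname{span}U[0]\cap\mathcal F=\{0\}$, then $\operatorname{dist}(\operatorname{span}U[k],\mathcal D)\to0$.*

The NPM generates the same subspaces as orthogonal iteration. For constant matrices, its convergence is studied by Parlett and Poole (1973), Stewart (1976), and Golub and Van Loan (2013, Theorem 7.3.1). Zhao (2026) gives entrywise asymptotics.

For time-varying matrices, sufficiently slow variation is known to preserve stability (Desoer, 1970) and exponential dichotomy (Coppel, 1978; Pötzsche, 2004). Nenciu and Rasche (1992) treat the adiabatic limit for non-self-adjoint generators. Ohki (2026) gives partial answers to the tracking question for the continuous-time Oja flow.

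The closest quantitative results come from the *method of freezing*. It shows that the top Lyapunov exponent of $\dot x=A(t)x$ exceeds the largest real part of the frozen eigenvalues by at most $O(\delta^{1/(n+1)})$ (see Vinograd, 1983). This corresponds to a speed limit of order $\gamma^{n+1}$. Sharpenings in special cases and attainability were studied by Izobov (1971) and by Vinograd and Elefteriadi (1979).

Those estimates concern the growth of solutions. To our knowledge, neither the worst-case error in tracking an invariant subspace nor the speed at which tracking is lost has been determined for general matrices. Our proofs borrow frozen coefficients, invariant cones and triangular decoupling from this literature. Proposition 6 uses classical parametric resonance.

## 3. Convergence Analysis for the Time-Varying NPM

Fix $1\le r\le m<n$, $\kappa\ge1$ and $0<\gamma\le1/2$. We assume that the real matrices $A[k]$ satisfy
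$$
\|A[k]\|\le\kappa,\qquad \mu_k:=|\lambda_m[A[k]]|\ge1,\qquad |\lambda_{m+1}[A[k]]|\le(1-\gamma)\mu_k \tag{2}
$$
for all $k\ge0$. The bound $\mu_k\ge1$ is a normalization, since positive scalar factors do not affect (1).

Let $\mathcal D[k]$ be the invariant subspace of the first $m$ eigenvalues of $A[k]$, and let $\chi_k$ be the monic characteristic polynomial of $A[k]$. The tracking error and the two speeds are
$$
\eta[k]:=\operatorname{dist}(\operatorname{span}U[k],\mathcal D[k]),\qquad
\delta:=\sup_k\|A[k+1]-A[k]\|,\qquad
\delta_\chi:=\sup_k\|\chi_{k+1}-\chi_k\|.
$$
Note that $\delta_\chi\le C\delta$. We set $A[k]:=A[0]$ for $k<0$.

### 3.1 Convergence Analysis

Freezing the matrix for $1/\gamma$ steps creates an error of order $\delta/\gamma$. We freeze only its characteristic polynomial, which by the Cayley–Hamilton theorem creates an error of order $\delta+\delta_\chi/\gamma$. The first lemma treats the resulting recurrence. Let $Tz[i]:=z[i-1]$. The shift acts only on $z$, never on the coefficients of a polynomial in $T$.

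**Lemma 2.** *There are constants $K\ge2$ and $\varepsilon\in(0,1/4]$, depending only on $n$ and $\kappa$, with the following property. Put $L:=\lceil K/\gamma\rceil$ and $N:=nL$, and let $1\le d<n$. For each integer $k\le k_1$, let $z[k]\in\mathbb C^n$, $\vartheta_k\in[1/(2\kappa),\kappa]$, and*
$$
p_k(T)=\prod_{l=1}^{d}(T-\theta_{k,l}),\qquad q_k(T)=\prod_{l=1}^{n-d}(1-\phi_{k,l}T),
$$
*where $|\theta_{k,l}|\le\vartheta_k$ and $|\phi_{k,l}|\le(1-\gamma)/\vartheta_k$. Suppose that $p_k(T)z[k]=0$ for all sufficiently negative $k$. Suppose also that, whenever $k-N\le i\le k\le k_1$,*

*(a) $|\vartheta_i-\vartheta_k|\le\varepsilon\gamma$ and, after relabeling, $|\theta_{i,l}-\theta_{k,l}|\le\varepsilon\gamma$ for all $l$;*

*(b) $\|q_k(T)p_k(T)z[i]\|\le\varepsilon\gamma^n\max_{0\le t\le n}\|z[i-t]\|$.*

*Then, for $j\le k\le k_1$,*
$$
\|z[j]\|\le C\gamma^{1-d}e^{\gamma(k-j)/4}\,\vartheta_j\cdots\vartheta_{k-1}\max_{0\le t<d}\|z[k-t]\|. \tag{3}
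$$

**Proof.** Put $h:=\gamma/(32\kappa)$, so that $h\le\gamma\vartheta_k/16$ for every $k$. Choose $K$ with $(1+e^{-K/2})^n\le7/6$, and require $(1+32\kappa\varepsilon)^n\le5/4$. In particular, $\varepsilon\gamma\le h$.

For $I\subseteq\{1,\dots,d\}$, let $p_{k,I}(T):=\prod_{l\in I}(T-\theta_{k,l})$. Define
$$
u_k(i):=\max_{|I|<d}h^{-|I|}\|p_{k,I}(T)z[i]\|,\qquad y_k[i]:=h^{-d}p_k(T)z[i].
$$
Since the empty set is allowed,
$$
\|z[i]\|\le u_k(i)\le C\gamma^{1-d}\max_{0\le t<d}\|z[i-t]\|. \tag{4}
$$
For $l\notin I$ we have $Tp_{k,I}=\theta_{k,l}p_{k,I}+p_{k,I\cup\{l\}}$. Hence, with $b_k:=\vartheta_k+h$,
$$
u_k(i-1)\le b_k\max\{u_k(i),\|y_k[i]\|\}. \tag{5}
$$
For $k-N\le i\le k$, expand $p_{k,I}=\sum_{I'\subseteq I}p_{i,I'}\prod_{l\in I\setminus I'}(\theta_{i,l}-\theta_{k,l})$, and do the same with $i$ and $k$ exchanged. By (a),
$$
\tfrac45u_i(i)\le u_k(i)\le\tfrac54u_i(i),\qquad \|y_k[i]-y_i[i]\|\le\tfrac14u_i(i). \tag{6}
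$$

We prove by induction on $k$ that
$$
\|y_k[k]\|\le\tfrac13u_k(k). \tag{7}
$$
This holds for sufficiently negative $k$. Assume it at all times before $k$. For $k-N\le i<k$, (6) gives $\|y_k[i]\|\le\frac7{12}u_i(i)\le u_k(i)$. With $\bar u:=\max\{u_k(k),\|y_k[k]\|\}$, repeated use of (5) yields
$$
\max\{u_k(i),\|y_k[i]\|\}\le b_k^{\,k-i}\,\bar u,\qquad k-N\le i\le k. \tag{8}
$$
Let $g(T):=\prod_l\sum_{t=0}^{L-1}(\phi_{k,l}T)^t$. Then $gq_k=\prod_l(1-\phi_{k,l}^LT^L)$ and $\deg g+n\le N$. Write
$$
y_k[k]=(1-gq_k)(T)\,y_k[k]+g(T)q_k(T)\,y_k[k].
$$
We have $|\phi_{k,l}|b_k\le1-\gamma/2$. By (8), the first term therefore has norm at most $((1+e^{-K/2})^n-1)\bar u\le\bar u/6$.

For the second term, (b), (4) and (8) give
$$
\|q_k(T)y_k[i]\|\le C\varepsilon\gamma^{n-d}b_k^{\,k-i}\,\bar u,\qquad k-\deg g\le i\le k.
$$
Its norm is thus at most $C\varepsilon\gamma^{n-d}(2/\gamma)^{n-d}\bar u$, which is at most $\bar u/6$ for small $\varepsilon$. Hence $\|y_k[k]\|\le\bar u/3$. This forces $\bar u=u_k(k)$ and proves (7).

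Finally, $b_k\le\vartheta_t+2h\le e^{\gamma/8}\vartheta_t$ for $k-N\le t\le k$. So (6) and (8) give
$$
u_i(i)\le\tfrac54e^{\gamma(k-i)/8}\,\vartheta_i\cdots\vartheta_{k-1}\,u_k(k),\qquad k-N\le i\le k.
$$
Apply this on $\lceil(k-j)/N\rceil$ consecutive intervals. Since $N\ge2/\gamma$, the factors $5/4$ contribute at most $\frac54e^{\gamma(k-j)/8}$. Now (4) gives (3). ∎

Define $\mathcal E[k]:=\Phi(k,0)\mathcal D[0]$ for $k\ge0$ and $\mathcal E[k]:=\mathcal D[0]$ for $k<0$. Then $A[k]\mathcal E[k]=\mathcal E[k+1]$ for all $k$. Put $w(k,j):=\mu_j\cdots\mu_{k-1}$.

**Lemma 3.** *There is $c_0=c_0(n,\kappa)>0$ such that the following holds under (2) and*
$$
\delta\le c_0\gamma^n,\qquad \delta_\chi\le c_0\gamma^{n+1}. \tag{9}
$$
*For all integers $j\le k$, all $x\in\mathcal E[j]$ and all $\xi\perp\mathcal E[k]$,*
$$
\|x\|\le C\gamma^{1-m}e^{\gamma(k-j)/4}\,w(k,j)^{-1}\|\Phi(k,j)x\|, \tag{10}
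$$
$$
\|\Phi(k,j)^\top\xi\|\le C\gamma^{1-n+m}e^{-3\gamma(k-j)/4}\,w(k,j)\|\xi\|. \tag{11}
$$
*Moreover, $\dim\mathcal E[k]=m$ and $\mu_{k+1}\le e^{\gamma/4}\mu_k$.*

**Proof.** Let $k-N\le i\le k$. By (9), $\|\chi_i-\chi_k\|\le Cc_0\gamma^n$.

We use Ostrowski's theorem (see Bhatia et al., 1990): if two monic polynomials $f,\tilde f$ of degree $n$ have all their roots in $|s|\le\kappa$, then their roots can be paired at distance at most $C\|f-\tilde f\|^{1/n}$. For small $c_0$, the roots of $\chi_i$ and $\chi_k$ are therefore paired within $\varepsilon\gamma$. Consequently $|\mu_i-\mu_k|\le\varepsilon\gamma$, which gives $\mu_{k+1}\le e^{\gamma/4}\mu_k$. Since $\mu_i-2\varepsilon\gamma>(1-\gamma)\mu_i$, the pairing takes the first $m$ roots to the first $m$ roots.

Write $\chi_k(s)=\sum_{t=0}^na_ts^t$. By the Cayley–Hamilton theorem, $\chi_k(A[i])=(\chi_k-\chi_i)(A[i])$. A product of $t\le n$ matrices from $A[i-n],\dots,A[i-1]$ differs from $A[i]^t$ by at most $C\delta$. Hence
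$$
\Bigl\|\sum_ta_t\Phi(i-n+t,i-n)\Bigr\|+\Bigl\|\sum_ta_t\Phi(i,i-t)\Bigr\|\le Cc_0\gamma^n\le\varepsilon\gamma^n. \tag{12}
$$
We now apply Lemma 2 twice, abbreviating $\lambda_l=\lambda_l[A[k]]$.

For (10), extend $x$ to a solution $z[i]\in\mathcal E[i]$, $i\in\mathbb Z$, of $z[i+1]=A[i]z[i]$. Take
$$
d=m,\qquad \theta_{k,l}=1/\lambda_l,\qquad \phi_{k,l}=\lambda_{m+l},\qquad \vartheta_k=1/\mu_k.
$$
Condition (a) follows from the pairing. Since $q_kp_k=\pm(\lambda_1\cdots\lambda_m)^{-1}\sum_ta_tT^{n-t}$, condition (b) follows from the first term of (12). At negative times, $T$ acts as the inverse of $A[0]|_{\mathcal D[0]}$, so $p_k(T)z[k]=0$. Estimate (3), used at time $k+m-1$, gives (10) because $\|z[k+t]\|\le\kappa^t\|z[k]\|$. In particular, $\dim\mathcal E[k]=m$.

For (11), fix $k_1$ and $\xi\perp\mathcal E[k_1]$. Put $z[i]:=\Phi(k_1,i)^\top\xi$, which is orthogonal to $\mathcal E[i]$. Take
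$$
d=n-m,\qquad \theta_{k,l}=\lambda_{m+l},\qquad \phi_{k,l}=1/\lambda_l,\qquad \vartheta_k=(1-\gamma)\mu_k.
$$
Again (a) follows from the pairing. Now $q_kp_k=\pm(\lambda_1\cdots\lambda_m)^{-1}\chi_k(T)$, so (b) follows from the second term of (12). At negative times, $T$ acts as $A[0]^\top|_{\mathcal D[0]^\perp}$, whose characteristic polynomial is $p_k$. Estimate (3) gives (11) because $\|z[k_1-t]\|\le\kappa^t\|\xi\|$. ∎

These two growth bounds lead to the main result.

**Theorem 4.** *Assume (2) and (9). There is a subspace $\mathcal F\subset\mathbb R^n$ of dimension $n-m$ with the following properties. Let $U[0]\in\mathrm{St}(r,n)$, and let $\sigma$ be the $r$-th singular value of $(I-P_{\mathcal F})U[0]$.*

1. *If $\sigma>0$, then (1) is well defined and, for all $k\ge0$,*
$$
\eta[k]\le C\gamma^{1-n}\Bigl(\frac{e^{-\gamma k/2}}{\sigma}+\sum_{s=0}^{k-1}e^{-\gamma(k-s)/2}\|A[s+1]-A[s]\|\Bigr). \tag{13}
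$$
*In particular, $\limsup_k\eta[k]\le C\delta\gamma^{-n}$, and $\eta[k]\to0$ if $A[k+1]-A[k]\to0$.*

2. *If $\sigma>0$, then (1) has a solution $\bar U[k]$ with $\operatorname{span}\bar U[k]\subseteq\mathcal E[k]$ such that $\|U[k]-\bar U[k]\|=O(e^{-\gamma k/2})$ as $k\to\infty$.*

3. *If $\sigma=0$, then either (1) breaks down or $\operatorname{dist}(\operatorname{span}U[k],\mathcal E[k])\ge c\gamma^{n-1}$ for all $k\ge0$.*

The condition $\sigma>0$ holds for almost every $U[0]$. For a uniformly distributed $U[0]$, the law of $\sigma$ does not depend on the matrices. Condition (9) holds for every sequence with $\delta\le c\gamma^{n+1}$, and for every sequence with constant spectrum and $\delta\le c_0\gamma^n$.

For a constant matrix, scaled so that $|\lambda_m[A]|=1$, condition (9) is automatic, $\mathcal E[k]=\mathcal D$, and $\mathcal F$ is the subspace in Proposition 1. Part 1 then gives that proposition with a bound free of the eigenvector matrix, and part 3 gives its converse. Part 2 replaces convergence to an invariant set by convergence to a single trajectory in it. We do not improve the classical asymptotic rate for a fixed matrix.

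**Proof.** *Step 1: decoupling.* Choose orthogonal matrices $Q[k]$ whose first $m$ columns span $\mathcal E[k]$. Then
$$
Q[k+1]^\top A[k]Q[k]=\begin{bmatrix}G_k&H_k\\0&R_k\end{bmatrix}.
$$
Let $G(k,j)$ and $R(k,j)$ be the transition matrices of the diagonal blocks. Estimates (10) and (11) bound $\|G(k,j)^{-1}\|$ and $\|R(k,j)\|$, respectively, and give
$$
\bigl(\|G(k,j)^{-1}\|+\|G(k+1,j)^{-1}\|\bigr)\|R(k,j)\|\le C\gamma^{2-n}e^{-\gamma(k-j)/2}. \tag{14}
$$
Hence $X_k:=\sum_{j\ge k}G(j+1,k)^{-1}H_jR(j,k)$ converges, $\|X_k\|\le C\gamma^{1-n}$, and $G_kX_k=H_k+X_{k+1}R_k$.

For $x[k]=\Phi(k,0)x[0]$, write $Q[k]^\top x[k]=(x_1[k],x_2[k])$ and $v[k]:=x_1[k]+X_kx_2[k]$. Then
$$
v[k]=G(k,0)v[0],\qquad x_2[k]=R(k,0)x_2[0].
$$
Define $\mathcal F:=\{x[0]:v[0]=0\}$. For constant $A$ we may take $Q[k]$ constant. Then $\mathcal F$ is an invariant complement of $\mathcal D$, so it is the subspace in Proposition 1.

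If $\sigma=0$, then $\operatorname{span}U[0]$ contains a nonzero $x[0]\in\mathcal F$. Its trajectory satisfies $x_1[k]=-X_kx_2[k]$ and is nonzero as long as (1) is defined. This proves part 3.

*Step 2: attraction to $\mathcal E[k]$.* Let $\sigma>0$, and let $x[0]\in\operatorname{span}U[0]$ be a unit vector. The sequence $\bar x[k]:=Q[k](v[k],0)$ is a trajectory in $\mathcal E[k]$, and $x[0]-\bar x[0]\in\mathcal F$. Thus $\|v[0]\|\ge\sigma$, so $x[k]\ne0$ for all $k$. Therefore (1) is well defined, and $\operatorname{span}U[k]=\Phi(k,0)\operatorname{span}U[0]$.

We have
$$
G(k,0)^{-1}x_1[k]=v[0]-\sum_{j\ge k}G(j+1,0)^{-1}H_jR(j,0)x_2[0].
$$
By (14), the sum has norm at most $C\gamma^{1-n}e^{-\gamma k/2}$. If this bound is at most $\sigma/2$, then
$$
\|x_2[k]\|\le2\sigma^{-1}\|R(k,0)\|\,\|G(k,0)^{-1}\|\,\|x_1[k]\|.
$$
Otherwise we use $\operatorname{dist}\le1$. In both cases,
$$
\operatorname{dist}(\operatorname{span}U[k],\mathcal E[k])\le C\gamma^{1-n}\sigma^{-1}e^{-\gamma k/2}. \tag{15}
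$$

*Step 3: distance from $\mathcal E[k]$ to $\mathcal D[k]$.* Fix $k$, and put $\mathcal S_s:=\Phi(k,s)\mathcal D[s]$ for $0\le s\le k$. Then $\mathcal S_0=\mathcal E[k]$ and $\mathcal S_k=\mathcal D[k]$. Lemma 3 applies to each sequence $A^{(s)}[j]:=A[\max\{j,s\}]$, and its family $\mathcal E^{(s)}$ satisfies $\mathcal E^{(s)}[k]=\mathcal S_s$.

Let $s<k$, and take unit vectors $z[k]\in\mathcal S_s$ and $\xi[k]\perp\mathcal S_{s+1}$. Extend $z$ backwards as a trajectory of $A^{(s)}$ in $\mathcal E^{(s)}$, and set $\xi[j]:=A^{(s+1)}[j]^\top\xi[j+1]$. The difference $\xi[j+1]^\top z[j+1]-\xi[j]^\top z[j]$ vanishes for $s<j<k$. For $j\le s$, it equals $\xi[j+1]^\top(A[s]-A[s+1])z[j]$, and Lemma 3 gives
$$
\|\xi[j+1]\|\,\|z[j]\|\le C\gamma^{2-n}e^{-\gamma(k-j)/2}\Bigl(\frac{\mu_{s+1}}{\mu_s}\Bigr)^{s-j}\le C\gamma^{2-n}e^{-\gamma(k-s)/2}e^{-\gamma(s-j)/4}.
$$
In particular, $\xi[j]^\top z[j]\to0$ as $j\to-\infty$. Summing over $j$ and maximizing over $z[k]$ and $\xi[k]$, we obtain
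$$
\operatorname{dist}(\mathcal S_s,\mathcal S_{s+1})\le C\gamma^{1-n}e^{-\gamma(k-s)/2}\|A[s+1]-A[s]\|.
$$
Summing over $s$ and adding (15) proves (13).

*Step 4: the limiting trajectory.* In this step the implied constants may depend on $\gamma$ and $\sigma$. The vectors $\bar x[0]$ of Step 2 span an $r$-dimensional subspace of $\mathcal E[0]$. Let $V[k]$ solve (1) from an orthonormal basis of it. By (14),
$$
\|x[k]-\bar x[k]\|\le(1+\|X_k\|)\|x_2[k]\|=O(e^{-\gamma k/2})\|\bar x[k]\|.
$$
Hence there are orthogonal matrices $W_k$ with $\|U[k]-V[k]W_k\|=O(e^{-\gamma k/2})$.

The map $Y\mapsto Y(Y^\top Y)^{-1/2}$ is smooth on full-rank matrices and commutes with right multiplication by orthogonal matrices. By (10), the singular values of $A[k]V[k]$ lie in $[c\gamma^{m-1},\kappa]$. It follows that $\|U[k+1]-V[k+1]W_k\|=O(e^{-\gamma k/2})$, and so $\|W_{k+1}-W_k\|=O(e^{-\gamma k/2})$. Thus $W_k$ converges at this rate to an orthogonal matrix $W$, and $\bar U[k]:=V[k]W$ proves part 2. ∎

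### 3.2 Optimality of the Exponents

Throughout this subsection, $\kappa\ge3$ and $r=m$. We begin with the error bound.

**Proposition 5.** *For all $1\le m<n$, $0<\gamma\le1/2$ and $\bar\delta>0$, there is a periodic sequence satisfying (2), with $\delta\le\bar\delta$ and $\delta_\chi=0$, such that*
$$
\limsup_k\eta[k]\ge c\min\{1,\bar\delta\gamma^{-n}\}
$$
*for almost every $U[0]$.*

**Proof.** Let $\delta:=\min\{\bar\delta,\gamma^n/5\}$, $L:=\lceil4n/\gamma\rceil$, and $a_k:=\delta\min_{j\in\mathbb Z}|k-2Lj|$. Then $0\le a_k\le1$. Put
$$
A[k]:=\begin{bmatrix}G&0\\a_k\mathbf e_{n-m}\mathbf e_1^\top&R\end{bmatrix},\qquad G:=I-J_m,\qquad R:=(1-\gamma)(I+J_{n-m}).
$$
This sequence satisfies (2), has speed $\delta$, and has constant spectrum.

For almost every $U[0]$, the upper $m\times m$ block is invertible. Then $\operatorname{span}U[k]$ is the graph over the first $m$ coordinates of
$$
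Z[k]=R^kZ[0]G^{-k}+\sum_{t=0}^{k-1}a_{k-1-t}R^t\mathbf e_{n-m}\mathbf e_1^\top G^{-t-1}.
$$
The first term tends to zero, and every term of the sum is entrywise nonnegative. If $k$ is a positive multiple of $2L$, the $(1,m)$ entry of the sum is at least
$$
\delta\sum_{L/2\le t<L}(t+1)(1-\gamma)^t\binom{t}{n-m-1}\binom{t+m-1}{m-1}\ge c\,\delta\gamma^{-n}.
$$
At these times $a_k=0$, so $\mathcal D[k]=\operatorname{span}(\mathbf e_1,\dots,\mathbf e_m)$ and $\eta[k]=\|Z[k]\|/\sqrt{1+\|Z[k]\|^2}$. ∎

For sequences with constant spectrum, the worst-case asymptotic error therefore has exact order $\min\{1,\delta\gamma^{-n}\}$. When the spectrum moves, tracking can be lost at a much lower speed.

**Proposition 6.** *Let $n\ge5$ and $1\le m<n$, or let $(n,m)=(4,2)$. For every sufficiently small $\gamma$, there is a periodic sequence satisfying (2), with $\delta\le C\gamma^{n+1}$, such that $\limsup_k\eta[k]\ge c$ for almost every $U[0]$. Only one entry of $A[k]$ varies.*

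**Proof.** We construct a resonant differential equation and then discretize it.

*Step 1: a family with a frozen gap.* For small $\tau\ge0$, let
$$
f_\tau(s):=(s^2+1)\,g_1(s-\beta\tau)\,g_2(s)\,g_3(s).
$$
Here $g_3$ is monic with distinct real roots, and the data are as follows.

| Case | $g_1$ | $g_2$ | $\beta$ | Roots of $g_3$ |
|---|---|---|---|---|
| (I) $2\le m\le n-2$ | $s^2+\frac14$ | $1$ | $\frac14$ | $m-2$ positive, $n-m-2$ negative |
| (II) $m=1$ | $s$ | $s^2+\frac{s}{40}+1$ | $\frac14$ | $n-5$ negative |
| (III) $m=n-1$ | $s$ | $s^2-\frac{s}{40}+1$ | $-\frac14$ | $n-5$ positive |

All roots of $f_0$ are simple. For a root $s$, put $b_s:=1/f_0'(s)$.

If $g_3$ is omitted, then in case (I) every $b_s$ is purely imaginary. In cases (II) and (III), $b_{\mathrm i}=\pm20\mathrm i$ and $b_0=1$. As the roots of $g_3$ tend to infinity, $g_3(s)/g_3(0)\to1$ uniformly on $|s|\le1$. We may thus fix $g_3$ so that
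$$
|\operatorname{Re}b_s|\le|b_{\mathrm i}|/10\quad\text{for every root $s$ of $f_0$ on the imaginary axis.} \tag{16}
$$
Let $M_\tau$ be the companion matrix of $f_\tau$, with ones on the superdiagonal and the coefficients in the last row. Put
$$
M(t):=M_\tau+a(t)\,\mathbf e_n\mathbf e_1^\top,\qquad a(t):=\tau|b_{\mathrm i}|^{-1}\cos2t.
$$
The characteristic polynomial of $M(t)$ is $f_\tau-a(t)$. Subtracting $a(t)$ moves each root by $a(t)b_s+O(\tau^2)$.

By (16), the roots near $\pm\mathrm i$ have real parts within $\tau/10+O(\tau^2)$ of $0$. Those coming from $g_1$ have real parts within the same distance of $\beta\tau$. In each case, the $m$ largest real parts exceed the others by at least $\tau/20-O(\tau^2)$, uniformly in $t$.

*Step 2: resonance.* Let $\Xi$ be the transition matrix of $\dot x=M(t)x$ over $[0,\pi]$. In the eigenbasis $(1,s,\dots,s^{n-1})^\top$ of $M_\tau$, the $(s,s')$ entry of $\mathbf e_n\mathbf e_1^\top$ is $1/f_\tau'(s)$. In this basis, variation of constants gives
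$$
\Xi=\operatorname{diag}(e^{\pi s})\bigl(I+\tau\Gamma+O(\tau^2)\bigr),\qquad
\Gamma_{ss'}=\frac{b_s}{|b_{\mathrm i}|}\int_0^\pi e^{(s'-s)t}\cos2t\,dt.
$$
The diagonal factor uses the roots of $f_\tau$, and $\Gamma$ uses those of $f_0$.

The diagonal of $\Gamma$ vanishes, and $\Gamma_{\mathrm i,-\mathrm i}\Gamma_{-\mathrm i,\mathrm i}=\pi^2/4$. By first-order perturbation theory, the semisimple double eigenvalue $-1$ of $e^{\pi M_0}$ splits into $-(1\pm\pi\tau/2)+o(\tau)$. These two eigenvalues are real, because $\Xi$ is real and their moduli differ. The roots of $g_1$ give simple eigenvalues near $\pm\mathrm i$ or $1$, of modulus $1+\pi\beta\tau+o(\tau)$. This modulus lies strictly between the two preceding ones.

The eigenvalues of the exterior power $\wedge^m\Xi$ are the products of $m$ eigenvalues of $\Xi$. Those of largest modulus are as follows.

- In case (I), they are products of $m-2$ positive eigenvalues, one negative eigenvalue, and one eigenvalue near $\pm\mathrm i$. They are not real.
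- In case (II), there is just one, and it is negative.
- In case (III), there is just one, namely $\det\Xi>0$ divided by the eigenvalue of least modulus. It is negative.

We fix $\tau>0$ so small that these conclusions and the gap of Step 1 hold, and that $M(t)$ has simple eigenvalues. Then
$$
\text{the spectral radius of }\wedge^m\Xi\text{ is not an eigenvalue of }\wedge^m\Xi. \tag{17}
$$

*Step 3: discretization.* For a large integer $\ell$, put $h:=\pi/\ell$, $S:=\operatorname{diag}(1,h,\dots,h^{n-1})$, and
$$
A[k]:=\tfrac54\,S\bigl(I+hM(hk)\bigr)S^{-1}.
$$
This matrix equals $\frac54(I+J_n)$ apart from $O(h)$ terms in the last row. Only its $(n,1)$ entry varies, by $O(h^{n+1})$ per step.

Since $|1+hs|=1+h\operatorname{Re}s+O(h^2)$, Step 1 shows that (2) holds with gap $c_1h$ for a fixed $c_1>0$. Taking $\ell:=\lfloor\pi c_1/\gamma\rfloor$ gives (2) with gap $\gamma$, and $\delta\le C\gamma^{n+1}$.

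By the convergence of Euler's method, $(4/5)^\ell S^{-1}\Phi(\ell,0)S\to\Xi$ as $\ell\to\infty$. Property (17) is open, and it is invariant under similarity and positive scaling. For small $\gamma$, the spectral radius $\varrho$ of $\Omega:=\wedge^m\Phi(\ell,0)$ is therefore not an eigenvalue of $\Omega$.

The eigenvectors of $A[k]$ are $(1,hs,\dots,(hs)^{n-1})^\top$, where $s$ runs over the eigenvalues of $M(hk)$. The coordinates of a vector in $\mathcal D[k]$ thus obey a monic recurrence of order $m$ whose other coefficients are $O(h)$. Hence
$$
\operatorname{dist}\bigl(\mathcal D[k],\operatorname{span}(\mathbf e_1,\dots,\mathbf e_m)\bigr)=O(h).
$$

*Step 4: loss of tracking.* Let $\zeta$ be the exterior product of the columns of $U[0]$. Outside a proper linear subspace of vectors $\zeta$, we have $\|\Omega^j\zeta\|^{1/j}\to\varrho$. Decomposable vectors span $\wedge^m\mathbb R^n$, so this limit holds for almost every $U[0]$. Fix such a $U[0]$, and let $Y[k]$ be the upper $m\times m$ block of $\Phi(k,0)U[0]$.

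Suppose that $\eta[k]\le c_2$ for all large $k$, where $c_2=c_2(n)>0$ is small. For small $h$ and large $k$, Step 3 shows that $\operatorname{span}U[k]$ is the graph of a matrix $Z[k]$ with $\|Z[k]\|\le2c_2$. Then
$$
Y[k+1]=\tfrac54\bigl(I+J_m+\mathbf e_m\mathbf e_1^\top Z[k]\bigr)Y[k],
$$
and the bracket has positive determinant. So $y_j:=\det Y[j\ell]$ eventually has constant sign.

Moreover, $y_j$ is a coordinate of $\Omega^j\zeta$, and $|y_j|\ge c\|\Omega^j\zeta\|$ for large $j$ because $Z[k]$ is bounded. The series $\sum_jy_jt^j$ therefore has radius of convergence $1/\varrho$. It represents a rational function whose poles are reciprocals of eigenvalues of $\Omega$.

Pringsheim's theorem states that a power series with nonnegative coefficients is singular at the positive point of its circle of convergence (Flajolet and Sedgewick, 2009, Theorem IV.6). Applied to a tail of the series, with a change of sign if necessary, it shows that $\varrho$ is an eigenvalue of $\Omega$. This contradicts Step 3. ∎

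**Remark 7.** The exponents in (9) and (13) cannot be improved by taking $r<m$ either. At any given time, an $m$-dimensional initial subspace contains an $r$-dimensional one with the same error and no smaller $\sigma$.

Proposition 6 does not cover $(n,m)=(2,1),(3,1),(3,2),(4,1),(4,3)$. For these pairs, Theorem 4 and Proposition 5 place the critical speed for a moving spectrum between the orders $\gamma^{n+1}$ and $\gamma^n$. We have not determined it.

## 4. Applications to Control Problems

Consider the system $x[k+1]=A[k]x[k]+Bu[k]$ under (2) and (9). Let $r=m$ and $\sigma>0$.

### 4.1 Model Order Reduction for LTV Systems

The low-rank designs of Tsuzuki and Ohki (2025) use the matrix $A_{U[k]}:=U[k]^\top A[k]U[k]$. It represents $A[k]$ exactly on $\operatorname{span}U[k]$ only if that subspace is invariant. Theorem 4 bounds the defect.

Put $P:=U[k]U[k]^\top$ and $P_0:=P_{\mathcal D[k]}$. Then $\|P-P_0\|=\eta[k]$ and
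$$
(I-P)A[k]P=(I-P)A[k](P-P_0)+(P_0-P)A[k]P_0.
$$
Therefore
$$
\limsup_k\|A[k]U[k]-U[k]A_{U[k]}\|\le2\kappa\limsup_k\eta[k]\le C\delta\gamma^{-n}.
$$

The discarded modes can also be controlled. Complete $U[k]$ to an orthogonal matrix $[U[k],U_\perp[k]]$, and put $x_f:=U_\perp^\top x$. Since $U_\perp[k+1]^\top A[k]U[k]=0$, we have exactly
$$
x_f[k+1]=U_\perp[k+1]^\top A[k]U_\perp[k]\,x_f[k]+U_\perp[k+1]^\top Bu[k].
$$
If $U[0]$ spans $\mathcal D[0]$ and $\mu_k\equiv1$, then (11) bounds the transition matrix of this fast subsystem by $C\gamma^{1-n+m}e^{-3\gamma(k-j)/4}$. The subsystem is then uniformly exponentially stable.

### 4.2 Rotating Systems

The LTV example of Tsuzuki and Ohki (2025, Section 4.3) is $A[k]=Q[k]^\top A_\alpha Q[k]$. Here $\|A_\alpha\|\le3$, the eigenvalues are $1$, $-1$ and $\alpha\in[0,1)$, and $Q[k]$ is a product of two rotations with angular speeds $\omega_1,\omega_2>0$.

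Thus $n=3$, $m=2$, $\gamma=\min\{1/2,1-\alpha\}$, $\delta\le6(\omega_1+\omega_2)$ and $\delta_\chi=0$. Theorem 4 applies when $\omega_1+\omega_2\le c\gamma^3$, whereas using only $\delta_\chi\le C\delta$ would require a speed of order $\gamma^4$. We have not evaluated the constants, so this does not certify their particular simulation or the stability of their closed loop.

## 5. Conclusion

The convergence theorem for the NPM extends to time-varying general square matrices, with an asymptotic tracking error of optimal order $\delta\gamma^{-n}$. The matrix may move at a speed of order $\gamma^n$ as long as its characteristic polynomial moves at a speed of order $\gamma^{n+1}$. For $n\ge5$, parametric resonance shows that the second restriction cannot be relaxed. The five low-dimensional pairs in Remark 7 and the closed-loop analysis of low-rank controllers remain open.
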